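# Confident interpolation consistency training can seek medians instead of low-density regions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Interpolation Consistency Training (ICT) is meant to carry the decision boundary into low-density regions, and its theory recommends a confident teacher. We show that such a teacher can do the opposite. We study the population algorithm with two classes, an unrestricted student, and an initial boundary confined to a slab. With hard pseudo-labels on one Gaussian cluster, the boundary converges to the parallel hyperplane through the mode. For any bounded signal observed in Gaussian noise, it ends near the parallel hyperplane that halves the data, provided that there are enough noise coordinates or that the mixup parameter is small enough. For two Gaussian classes in $\mathbb R^d$ with minority weight $\pi<1/2$, the Bayes classifier degrades to error nearly $1/2-\pi$ or more. This holds up to a separation of order $\sqrt d$, where the initial error is exponentially small. Versions of the last two results hold at every sharpening temperature below one.

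## 1. Introduction

Semi-supervised learning relies on a link between the inputs and their labels. A common choice is the *low-density separation assumption*, under which classes meet where data are scarce. Consistency regularization tries to exploit it by training a student on perturbed inputs to agree with a teacher.

ICT (Verma et al., 2022) uses mixup (Zhang et al., 2018) as the perturbation. The student sees a point on the chord between two unlabeled examples. It must predict the corresponding average of the teacher's outputs at the two ends.

Verma et al. argue that this procedure moves the boundary toward low density. Their theorems concern a loss with no teacher and classes of functions with bounded derivatives. From these they conclude that ICT should work when the confidence on unlabeled points is high, which they suggest enforcing with pseudo-labels.

The natural improvement would be a guarantee for the teacher–student iteration itself. One might hope that confident ICT finds a low-density boundary, or at least keeps one that it is given. We show that both hopes fail when the student is unrestricted.

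The mechanism is simple. A chord through a point tends to extend farther on the side that has more data. Mixup gives the larger weight to the nearer end. Hence the side with *less* data wins the vote, and the boundary advances into the mass.

Our results are as follows, stated here for hard pseudo-labels.

- **A true gap can be lost.** On two disjoint intervals, ICT takes a perfect classifier to more than 26% error, even with unlimited labeled data (Proposition 1).
- **Inside a cluster, the boundary moves inward.** For every log-concave density on the line, a label that holds an arbitrarily small tail spreads to at least one fifth of the mass (Theorem 1). For a Gaussian in any dimension, a boundary in a slab converges to the parallel hyperplane that *maximizes* the teacher-free ICT loss (Theorem 2).
- **A median law.** For a bounded signal in Gaussian noise, with enough noise coordinates or a small enough mixup parameter, a boundary in a slab ends near the parallel halving hyperplane. The positions of the density valleys play no further role (Theorem 3).
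- **A lower bound on separation.** To preserve the accuracy of the Bayes classifier on two imbalanced Gaussian classes, ICT needs their means to be $\Omega(\sqrt d)$ apart (Theorem 4).

These results do not contradict the theorems of Verma et al. They limit what can be deduced from them about the algorithm. They concern an idealized student, and we give no convergence rates and make no claim about particular neural networks.

## 2. Interpolation consistency training with a confident teacher

Let $X\in\mathbb R^d$ have law $P$ and a density $p$ that is bounded and continuous almost everywhere. Let $Y\in\{0,1\}$ be its label.

ICT mixes independent copies $U,U'$ of $X$ with a $\mathrm{Beta}(\alpha,\alpha)$ weight. By symmetry we may give $U$ the larger weight. We therefore write

$$Z=\lambda U+\eta U',\qquad W=U-U',\qquad \lambda=1-\eta,$$

where $\eta\in(0,\frac12)$ has density $q(\eta)\propto(\eta\lambda)^{\alpha-1}$. Then $U=Z+\eta W$ and $U'=Z-\lambda W$. The density of $(\eta,Z,W)$ at $(\eta,z,x)$ is

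$$q(\eta)\,p(z+\eta x)\,p(z-\lambda x).\tag{1}$$

Let $m$ be the resulting density of $Z$, and let $\mathcal X=\{m>0\}$. We assume $P(\mathcal X)=1$, which holds in all our examples. Formula (1) defines conditioning on $Z=z$ at every $z\in\mathcal X$, and we abbreviate this conditioning by "$\mid z$". The *vote* at $z$ is the Markov kernel

$$Kf(z)=\mathbb E[\lambda f(U)+\eta f(U')\mid z],\qquad K(z,B)=K\mathbb 1_B(z).$$

We make the teacher confident by applying a map $\psi$ to its outputs. For $T=0$ we take hard pseudo-labels (Lee, 2013), that is, $\psi(x)=\mathbb 1\{x>\frac12\}$. For a temperature $0<T<1$ we take the sharpening used in MixMatch (Berthelot et al., 2019):

$$\psi(x)=\frac{x^{1/T}}{x^{1/T}+(1-x)^{1/T}}.$$

Given a measurable teacher $F_t:\mathcal X\to[0,1]$, the student minimizes

$$\mathbb E\big(g(Z)-\lambda\psi(F_t(U))-\eta\psi(F_t(U'))\big)^2\tag{2}$$

over all functions $g$. The teacher is a moving average of the students' outputs, with any rate $\beta\in[0,1)$. This is the function-space version of the mean teacher (Tarvainen & Valpola, 2017). Thus

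$$g_{t+1}=K(\psi\circ F_t),\qquad F_{t+1}=\beta F_t+(1-\beta)g_{t+1}.\tag{3}$$

Labels enter (3) through $F_0$. Sections 3 and 4.5 also keep a supervised term during training. We write $\mathrm{err}_t=\Pr(\mathbb 1\{F_t(X)>\frac12\}\ne Y)$.

Two numbers summarize $\psi$. For $T=0$, set $\kappa=\theta=\frac12$. For $0<T<1$, let $\theta\in(\frac12,1)$ be the minimum of $x/\psi(x)$ on $[\frac12,1]$, and let $\kappa$ be a minimizer. For example, $T=\frac12$ gives $\theta=2\sqrt2-2$. In all cases $\psi(x)\ge\kappa/\theta$ for $x>\kappa$.

Our object of study is the set

$$A=\{z\in\mathcal X: F_t(z)>\kappa\text{ for all large }t\}.$$

Its points are eventually assigned to class 1, so

$$\liminf_{t\to\infty}\mathrm{err}_t\ge\Pr(X\in A,\ Y=0).\tag{4}$$

**Lemma 1.** *The density $m$ is continuous. The conditional laws of $(\eta,U)$, $(\eta,U')$ and $(\eta,W)$ given $Z=z$ are continuous in total variation on $\mathcal X$. In particular, so is $z\mapsto K(z,\cdot)$.*

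**Proof.** We have $m(z)=\mathbb E[\lambda^{-d}p((z-\eta U')/\lambda)]$, which is continuous by bounded convergence. If $z_n\to z\in\mathcal X$, then (1) shows that each of the three conditional densities converges almost everywhere. Scheffé's lemma completes the proof. □

**Lemma 2.** *The iteration (3) has the following properties.*

1. *If $z\in\mathcal X$ lies in the closure of $\mathcal X\setminus A$, then $K(z,A)\le\theta$.*
2. *If $F_0>\kappa$ on a Borel set $B\subseteq\mathcal X$ and $K(z,B)>\theta$ for all $z\in B$, then $F_t>\kappa$ on $B$ for all $t$. Hence $B\subseteq A$.*

**Proof.** We have $g_{t+1}(z)\ge(\kappa/\theta)K(z,\{F_t>\kappa\})$, which gives part 2 by induction. By Fatou's lemma,

$$\liminf_t F_t(z)\ge\liminf_t g_t(z)\ge(\kappa/\theta)K(z,A).$$

So $K(z,A)>\theta$ implies $z\in A$. Part 1 follows because $K(\cdot,A)$ is continuous. □

The same lemma holds for $1-F_t$, so every statement about class 1 has a counterpart for class 0.

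## 3. A worked example

Let $X$ be uniform on $[0,0.89]\cup[0.9,1]$, and let $Y=\mathbb 1\{X\ge0.9\}$. The classes are separated by an interval of zero density. We take $\alpha=1$ and consistency weight $w=100$, the values that Verma et al. selected for CIFAR-10 with 4000 labels.

**Proposition 1.** *Let $T=0$, and let $F_0$ classify both intervals correctly. Suppose that each student minimizes the population cross-entropy plus $w$ times (2). The cross-entropy may use either the true labels or the teacher's hard pseudo-labels. Then $\liminf_t\mathrm{err}_t>0.26$.*

**Proof.** Here $\mathcal X=(0,1)$ and $p\le p_0:=1/0.99$. Put $k_t(z)=K(z,\{F_t>\frac12\})$, and let $y$ be the cross-entropy target at $z$. The student's value at $z$ minimizes the strictly convex function

$$g\mapsto p(z)\,\mathrm{CE}(g,y)+w\,m(z)(g-k_t(z))^2 .$$

The minimizer is nondecreasing in $y$ and in $k_t(z)$. Differentiating at $g=\frac12$ shows that it exceeds $\frac12$ exactly when

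$$p(z)(2y-1)+w\,m(z)\big(k_t(z)-\tfrac12\big)>0.\tag{5}$$

As in Lemma 2, it follows that $z\in A$ whenever

$$w\,m(z)\big(K(z,A)-\tfrac12\big)>p_0.\tag{6}$$

Since $\alpha=1$, the mixed point is uniform on its chord. At $z$, a chord from $z-x$ to $z+x'$ gives weight $x/(x+x')$ to its right end. Hence

$$I(z):=m(z)\big(K(z,(z,1))-\tfrac12\big)=\int_0^z\!\!\int_0^{1-z}p(z-x)p(z+x')\frac{x-x'}{(x+x')^2}\,dx'\,dx .$$

For $z>0.95$, the part with $x<1-z$ cancels by antisymmetry, and the rest is positive. By (5) and induction, $(0.95,1)\subseteq A$.

If $p$ is replaced by $1$, the integral equals $J(z)=z\ln z-(1-z)\ln(1-z)$. The chords with an end in the gap contribute to $J(z)$ at most

$$\int_{0.89}^{0.9}\ln\frac1{|u-z|}\,du\le0.01(1+\ln200)<0.063$$

in absolute value. The function $J$ is concave on $[\frac12,1)$, with $J(0.63)>0.076$ and $J(0.95)>0.1$. Therefore $wI(z)>1.3p_0^2>p_0$ on $[0.63,0.95]$.

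Suppose that $z^*=\sup(\mathcal X\setminus A)$ exceeds $0.63$. Then $z^*\le0.95$ and $(z^*,1)\subseteq A$, so (6) holds at $z^*$. By Lemma 1 it holds in a neighborhood of $z^*$, a contradiction. Thus $(0.63,1)\subseteq A$, and (4) gives the claim. □

The next observation explains why we concentrate on confident teachers. On an interval, the unsharpened iteration forgets both its confidence and the density.

**Proposition 2.** *Let $d=1$ and $\mathcal X=(0,1)$. Run (3) with $\psi$ replaced by the identity, from a continuous $F_0$ on $[0,1]$ with $F_0(0)=0$ and $F_0(1)=1$. Then $F_t(z)\to z$.*

**Proof.** We have $F_t(z)=\mathbb E F_0(X_t)$, where $X_t$ is the Markov chain with kernel $\beta\,\mathrm{Id}+(1-\beta)K$ started at $z$. Since $\int x\,K(z,dx)=z$, the chain is a bounded martingale. It therefore converges, and its conditional variances are almost surely summable.

The conditional variance is a positive continuous function on $(0,1)$, so the limit lies in $\{0,1\}$. The limit has mean $z$, so it equals $1$ with probability $z$. □

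## 4. Theoretical analysis

We now return to the iteration (3). Section 4.1 estimates the vote under Gaussian noise. Sections 4.2–4.4 treat a single cluster, a general bounded signal, and two widely separated classes. Section 4.5 passes to finite samples.

### 4.1. Preliminaries

We say that $F_0$ is *directed by* a unit vector $\nu$ if, for some $R_0$,

$$F_0>\kappa\ \text{ on }\{\nu\cdot x\ge R_0\},\qquad F_0<1-\kappa\ \text{ on }\{\nu\cdot x\le-R_0\}.$$

Inside the slab, $F_0$ is arbitrary. Examples include any sigmoid of a positive multiple of $\nu\cdot x$ plus a bounded function.

In the *signal-plus-noise model*, $X=S+\xi$, where $\xi\sim N(0,I_d)$ is independent of $S$. The signal satisfies $|S|\le L$ and lies in a subspace $E$ that contains $\nu$. Its law is otherwise arbitrary, and $\mathcal X=\mathbb R^d$. We write $x=x_E+x_\perp$ for the orthogonal decomposition, and set $\Omega_r=\{|x_\perp|\ge r\}$. The standard normal density and distribution function are $\phi$ and $\Phi$.

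Let $S,S'$ denote the signals of $U,U'$, and put

$$s^2=\lambda^2+\eta^2\in[\tfrac12,1],\qquad D=S-S',\qquad a=|z_E-S|.$$

Given $(\eta,S,S')$, the pair $(Z,W)$ is Gaussian. Its covariances are $s^2I$ and $2I$, and its cross-covariance is $(1-2\eta)I$. Gaussian conditioning gives

$$s^2W=(1-2\eta)Z+\eta S-\lambda S'+s\zeta,\tag{7}$$

where $\zeta\sim N(0,I_d)$ is independent of $(Z,\eta,S,S')$.

By Bayes' rule, the law of $S'$ given $(z,\eta,S)$ is its prior law reweighted by $e^H$, where

$$H=s^{-2}\big(\eta\,S'\cdot(z-\lambda S)-\tfrac12\eta^2|S'|^2\big).\tag{8}$$

The next lemma identifies situations in which a mixed point is probably close to one end of its chord. It is proved in Appendix A. Write $\bar\alpha=\max(\alpha,1)$.

**Lemma 3.** *In the signal-plus-noise model, the following bounds hold.*

1. *For all $z$,*
$$\mathbb E[\eta\mid z,S,S']\le \frac{C(d,L,\bar\alpha)\,\alpha}{1+|z|^2}.$$
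2. *If $\rho\ge0$, $|z_\perp|^2\ge d-\rho\sqrt d$ and $|D|^2\le d/4$, then*
$$\mathbb E[\eta\mid z,S,S']\le\frac{4(5a|D|-a^2)_+}{d}+\frac{C(\rho,\bar\alpha)}{\sqrt d+a^2}.$$

When $\eta$ is small, the vote goes to $U$, which is $z$ pushed slightly away from $U'$. A half-space with $z$ on its boundary then receives roughly the mass of the *opposite* half-space.

To make this precise, fix $b\in\mathbb R$ and define

$$G_\delta(x)=\nu\cdot x-\delta|x|,\qquad \mathcal E(z)=\mathbb E\big[\eta\,\big(5+2|b|+3L+4L(a+L)\big)\mid z\big].$$

Since $a\le|z|+L$, part 1 of Lemma 3 gives

$$\mathcal E(z)\le\frac{C(d,L,b,\bar\alpha)\,\alpha}{1+|z|}.\tag{9}$$

Finally, set $\varphi_0=0$ and $\varphi_r=\Phi(-r/2)$ for $r>0$.

**Lemma 4.** *There is a function $\omega$, depending only on $d$ and $L$, with $\omega(\delta)\to\omega(0)=0$ as $\delta\downarrow0$, such that the following holds. For all $r,\delta\ge0$ and all $z\in\Omega_r$ with $G_\delta(z)\ge b$,*

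$$K\big(z,\ \Omega_r\cap\{G_\delta>G_\delta(z)\}\big)\ge\Pr(\nu\cdot X<b)-\mathcal E(z)-\varphi_r-\omega(\delta).$$

**Proof.** The function $G=G_\delta$ is superadditive and positively homogeneous. Hence $G(W)>0$ implies $G(U)>G(z)$.

We have $(1-2\eta)/s\in[1-2\eta,1]$, $\lambda/s\in[1-\eta,1]$ and $1/s\le2$. So (7) yields

$$sG(W)\ge b-\nu\cdot S'+\nu\cdot\zeta-\eta(2|b|+3L)-\delta(2L+|\zeta|).$$

Take $\omega(\delta)=\sqrt\delta+\Pr(\delta(2L+|\zeta|)>\sqrt\delta)$. Because $\Phi$ is 1-Lipschitz,

$$\Pr(G(W)>0\mid z)\ge\mathbb E[\Phi(b-\nu\cdot S')\mid z]-(2|b|+3L)\,\mathbb E[\eta\mid z]-\omega(\delta).$$

In (8) we have $|H|\le2\eta L(a+L)$. So the density of the conditional law of $S'$ with respect to its prior is at least $1-4\eta L(a+L)$. The prior mean of $\Phi(b-\nu\cdot S')$ is $\Pr(\nu\cdot X<b)$. Hence

$$\mathbb E[\Phi(b-\nu\cdot S')\mid z]\ge\Pr(\nu\cdot X<b)-\mathbb E[4\eta L(a+L)\mid z].$$

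If $r>0$, let $e=z_\perp/|z_\perp|$. By (7), $s^2\,e\cdot W=(1-2\eta)|z_\perp|+s\,e\cdot\zeta$. Also, $e\cdot W>0$ implies $|U_\perp|>|z_\perp|$. Splitting according to whether $\eta\le\frac14$, we get

$$\Pr(|U_\perp|\le|z_\perp|\mid z)\le\varphi_r+4\,\mathbb E[\eta\mid z].\tag{10}$$

Lastly, every Borel set $B$ satisfies

$$K(z,B)\ge\Pr(U\in B\mid z)-\mathbb E[\eta\mid z].\tag{11}$$

Adding the error terms proves the lemma. □

Progress per round need not be uniform along a hyperplane. The term $\delta|x|$ lets us replace it by a compactness argument.

**Lemma 5.** *Let $\mathcal X=\mathbb R^d$, let $\Omega$ be closed, and let $F_0$ be directed by $\nu$. Suppose that for all sufficiently small $\delta\ge0$,*

$$K\big(z,\ \Omega\cap\{G_\delta>G_\delta(z)\}\big)>\theta\quad\text{whenever }z\in\Omega\text{ and }G_\delta(z)\ge b.$$

*Then $\Omega\cap\{\nu\cdot x>b\}\subseteq A$.*

**Proof.** We may assume $R_0\ge b$. The case $\delta=0$ and part 2 of Lemma 2 give $\Omega\cap\{\nu\cdot x\ge R_0\}\subseteq A$.

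Suppose that some $x_0\in\Omega\setminus A$ has $\nu\cdot x_0>b$. Choose a small $\delta>0$ with $G_\delta(x_0)>b$. On the closure of $\Omega\setminus A$ we have $G_\delta(x)\le R_0-\delta|x|$. So $G_\delta$ attains its maximum there, at some $z^*\in\Omega$ with $G_\delta(z^*)>b$.

Now $A$ contains $\Omega\cap\{G_\delta>G_\delta(z^*)\}$, so $K(z^*,A)>\theta$. This contradicts part 1 of Lemma 2. □

### 4.2. Inside a single cluster

Low-density separation predicts that a boundary in the tail of a cluster will be pushed out of it. We show that it is pulled in.

We use a theorem of Ball (1988), in the form without a symmetry assumption (Brazitikos et al., 2014, Section 2.5). Let $f$ be log-concave and integrable on $\mathbb R^n$, and positive near the origin. Then $N(x)=(\int_0^\infty f(tx)\,dt)^{-1}$, with $N(0)=0$, is positively homogeneous and subadditive.

**Theorem 1.** *Let $T=0$ and $\alpha>0$. Let $p$ be a log-concave density on $\mathbb R$, whose support has interior $(x_-,x_+)$. Suppose that $F_0>\frac12$ on some nonempty interval $(R_0,x_+)$. Then $A$ contains every $z\in(x_-,x_+)$ with $\Pr(X>z)<\frac15$.*

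**Proof.** Fix such a $z$, and apply Ball's theorem to $f(x,x')=p(z+x)p(z-x')/p(z)^2$. By (1),

$$\frac{\Pr(W>0\mid z,\eta)}{\Pr(W<0\mid z,\eta)}=\frac{N(\lambda,\eta)}{N(\eta,\lambda)}.$$

Subadditivity gives

$$N(\eta,\lambda)\le\eta N(1,1)+(\lambda-\eta)N(0,1),\qquad \lambda N(1,1)\le N(\lambda,\eta)+(\lambda-\eta)N(0,1).$$

Therefore

$$N(\lambda,\eta)-N(\eta,\lambda)\ge(\lambda-\eta)\big(N(1,1)-2N(0,1)\big).$$

Log-concavity implies $f(t,t)\le1$. By the Cauchy–Schwarz inequality,

$$\frac1{N(1,1)}\le\int_0^\infty\!\sqrt{f(t,t)}\,dt\le\frac{\sqrt{\Pr(X>z)\Pr(X<z)}}{p(z)}<\frac{\Pr(X<z)}{2p(z)}=\frac1{2N(0,1)}.$$

Hence $\Pr(W>0\mid z,\eta)>\frac12$ for every $\eta$. It follows that

$$K(z,(z,x_+))=\tfrac12+\mathbb E\big[(\lambda-\eta)\big(\Pr(W>0\mid z,\eta)-\tfrac12\big)\mid z\big]>\tfrac12.\tag{12}$$

Let $b$ be the $\frac45$-quantile of $X$. We may assume $R_0\ge b$. Then part 2 of Lemma 2 gives $(R_0,x_+)\subseteq A$. If $\sup(\mathcal X\setminus A)$ exceeded $b$, then (12) at that point would contradict part 1 of Lemma 2. □

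If the whole cluster belongs to class 0, an arbitrarily small initial error thus grows to at least 20%.

For a Gaussian cluster we can identify the limit in every dimension. We can also compare it with the teacher-free loss analyzed by Verma et al.,

$$\mathcal L(f)=\mathbb E\big(f(Z)-\lambda f(U)-\eta f(U')\big)^2.$$

**Theorem 2.** *Let $T=0$, $\alpha>0$ and $X\sim N(0,I_d)$. Write $f_b=\mathbb 1\{\nu\cdot x>b\}$.*

1. *If $F_0$ is directed by $\nu$, then $\mathbb 1\{F_t(x)>\frac12\}\to f_0(x)$ for every $x$ with $\nu\cdot x\ne0$.*
2. *The loss $\mathcal L(f_b)$ is strictly decreasing in $|b|$. In particular, $f_0$ is its unique maximizer among the $f_b$.*

**Proof.** For part 1, fix $b>0$. We check the hypothesis of Lemma 5 with $\Omega=\mathbb R^d$. Apply Lemma 4 with $L=r=0$. Since $\Phi(b)>\frac12$, inequality (9) gives an $R$ such that the hypothesis holds for $|z|\ge R$ and all small $\delta$.

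The remaining points lie in the compact set $\{|z|\le R,\ \nu\cdot z\ge b\}$. By superadditivity,

$$K(z,\{G_\delta>G_\delta(z)\})\ge V_\delta(z):=\mathbb E\big[\lambda\mathbb 1\{G_\delta(W)>0\}+\eta\mathbb 1\{G_\delta(-W)>0\}\mid z\big].$$

Each $V_\delta$ is continuous by Lemma 1, and $V_\delta\uparrow V_0$ as $\delta\downarrow0$. On the compact set, (7) gives

$$V_0(z)=\tfrac12+\mathbb E\Big[(1-2\eta)\Big(\Phi\big((1-2\eta)\,\nu\cdot z/s\big)-\tfrac12\Big)\,\Big|\,z\Big]>\tfrac12.$$

The increasing open sets $\{V_\delta>\frac12\}$ therefore cover it, so one of them contains it. Lemma 5 gives $\{\nu\cdot x>b\}\subseteq A$. Let $b\downarrow0$, and argue in the same way for class 0.

For part 2, we may take $d=1$. Only chords that cross $b$ contribute to the loss. Write their ends as $b+\tau x$ and $b-(1-\tau)x$ with $\tau\in(0,1)$. This change of variables has Jacobian $|x|$.

The mean loss on such a chord is $\gamma(\tau)=\mathbb E(\mathbb 1\{\Lambda>1-\tau\}-\Lambda)^2>0$, where $\Lambda\sim\mathrm{Beta}(\alpha,\alpha)$. Since $\gamma(\tau)=\gamma(1-\tau)$,

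$$\mathcal L(f_b)=2\int_0^{1/2}\gamma(\eta)\int_{\mathbb R}|x|\,\phi(b+\eta x)\,\phi(b-\lambda x)\,dx\,d\eta .$$

By (1) and (7), the inner integral equals $s^{-2}\phi(b/s)\,\mu((1-2\eta)b/s)$, where $\mu(x)=\mathbb E|\zeta+x|$. For $x\ge0$,

$$\mu'(x)=2\Phi(x)-1\le2\phi(0)x=\mu(0)x\le\mu(x)x.$$

For $b>0$, the logarithmic derivative of the inner integral is thus at most $((1-2\eta)^2-1)\,b/s^2<0$. Since the integral is even in $b$, part 2 follows. □

Started from any half-space that misses the mode, the iteration ends at a classifier with a strictly larger value of $\mathcal L$. In this setting, the loss $\mathcal L$ and the teacher–student iteration push the boundary in opposite directions.

### 4.3. The median law

We next allow any cluster structure. Let $b_u$ denote the $u$-quantile of $\nu\cdot X$.

**Theorem 3.** *Let $0\le T<1$ and $0<\varepsilon<1-\theta$. Consider the signal-plus-noise model, with $F_0$ directed by $\nu$. There are positive constants $c=c(\varepsilon,\theta,\bar\alpha)$ and $\alpha_0=\alpha_0(\varepsilon,\theta,d,L)$ with the following property. Suppose that either*

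$$\text{(a)}\ \ (1+L)^2+\dim E\le c\sqrt d\qquad\text{or}\qquad\text{(b)}\ \ \alpha\le\alpha_0 .$$

*Then there is a set $\Omega$ with $P(\Omega)\ge1-\varepsilon$ such that*

- *every $x\in\Omega$ with $\nu\cdot x>b_{\theta+\varepsilon}$ is eventually assigned to class 1, and*
- *every $x\in\Omega$ with $\nu\cdot x<b_{1-\theta-\varepsilon}$ is eventually assigned to class 0.*

*In case (b), one can take $\Omega=\mathbb R^d$. In either case, if $T=0$, then*

$$\limsup_{t\to\infty}\ \Pr\Big(\mathbb 1\{F_t(X)>\tfrac12\}\ne\mathbb 1\{\nu\cdot X>b_{1/2}\}\Big)\le3\varepsilon .$$

**Proof.** Let $b=b_{\theta+\varepsilon}$, so that $|b|\le L+\Phi^{-1}(\theta+\varepsilon)$. By Lemmas 4 and 5, the first conclusion holds with $\Omega=\Omega_r$ as soon as

$$P(\Omega_r)\ge1-\varepsilon,\qquad \varphi_r+\sup_{\Omega_r}\mathcal E\le\varepsilon/2.\tag{13}$$

In case (b), take $r=0$ and use (9).

In case (a), take $\rho=1+\sqrt{2/\varepsilon}$ and $r^2=d-\rho\sqrt d$. Since $\sqrt d\ge1/c$, a small $c$ ensures that $r\ge\sqrt d/2$ and $\varphi_r\le\varepsilon/8$. The variable $|X_\perp|^2$ is chi-squared with between $d-\sqrt d$ and $d$ degrees of freedom. Chebyshev's inequality gives $P(\Omega_r)\ge1-\varepsilon$.

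For small $c$ we also have $|D|^2\le4L^2\le d/4$, so part 2 of Lemma 3 applies on $\Omega_r$. Its first term is at most $100L^2/d$, and it vanishes unless $a<10L$. The factor multiplying $\eta$ in $\mathcal E$ is at most $C(1+L)(1+L+a)$, where constants $C$ depend only on $\varepsilon,\theta,\bar\alpha$. Using $\sqrt d+a^2\ge2d^{1/4}a$, we obtain

$$\sup_{\Omega_r}\mathcal E\le C\left(\frac{(1+L)^4}{d}+\frac{(1+L)^2}{\sqrt d}+\frac{1+L}{d^{1/4}}\right)\le C\sqrt c .$$

This proves (13) for small $c$.

The second conclusion follows by replacing $(F_t,\nu)$ with $(1-F_t,-\nu)$. When $T=0$, the points covered by neither conclusion have probability at most $3\varepsilon$. □

Under either hypothesis, three consequences follow.

First, hard pseudo-labels flatten a curved boundary that lies in a slab, such as an S-shaped curve between two noisy moons.

Second, ICT with hard pseudo-labels does not correct the orientation $\nu$. This is so even for balanced classes with a clear valley in another direction.

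Third, each label ends up with mass at least $1-\theta-2\varepsilon$, however rare its class is. At the MixMatch temperature $T=\frac12$, we have $1-\theta=3-2\sqrt2>0.17$.

### 4.4. A lower bound on the separation

Hypothesis (a) allows signals of size up to order $d^{1/4}$. For two Gaussian classes, the failure persists up to order $\sqrt d$.

**Theorem 4.** *Let $0\le T<1$, $0<\pi<1-\theta$ and $0<\varepsilon<1-\theta-\pi$. There is a constant $c=c(\varepsilon,\theta,\pi,\bar\alpha)>0$ such that the following holds. Let $Y\sim\mathrm{Bernoulli}(\pi)$ and $X=\Delta Y\nu+\xi$, where $\xi\sim N(0,I_d)$ is independent of $Y$. Suppose that $\Delta>0$ and $1+\Delta\le c\sqrt d$. Then every $F_0$ directed by $\nu$, including the Bayes posterior $\Pr(Y=1\mid X=x)$, satisfies*

$$\liminf_{t\to\infty}\mathrm{err}_t\ge1-\theta-\pi-2\varepsilon .$$

**Proof.** Let $E$ be the span of $\nu$, and write $x_1=\nu\cdot x$. Define $b$ by $(1-\pi)\Phi(b)=\theta+\varepsilon$, and note that $b>0$.

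Choose $\rho$ and $r$ as in case (a) of Theorem 3, so that $P(\Omega_r)\ge1-\varepsilon$ and $\varphi_r\le\varepsilon/8$. Put $Q=\Omega_r\cap\{x_1\ge b\}$. Then

$$\Pr(X\in Q,\ Y=0)\ge1-\theta-\pi-2\varepsilon .$$

By (4), it suffices to prove that $Q\subseteq A$.

*Step 1: the set $Q\setminus A$ is bounded.* Choose $b'<b$ with $\Pr(X_1<b')>\theta+\varepsilon/2$, and use Lemma 4 at the level $b'$. By (9), there is $R\ge\max(r,b,R_0)$ such that $\mathcal E(z)\le\varepsilon/4$ for $|z|\ge R$.

Lemma 5 then gives $\Omega_R\cap\{x_1>b'\}\subseteq A$. Lemma 4 with $\delta=0$, together with part 2 of Lemma 2, gives $\Omega_r\cap\{x_1\ge R\}\subseteq A$. Hence $Q\setminus A\subseteq\{b\le x_1<R,\ |x_\perp|<R\}$.

*Step 2: every $z\in Q$ satisfies*

$$K\big(z,\{x_1\ge b,\ |x_\perp|>|z_\perp|\}\big)>\theta.\tag{14}$$

In this step, constants $C$ depend only on $\varepsilon,\theta,\pi,\bar\alpha$, and we take $c\le\frac12$. Part 2 of Lemma 3 gives

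$$\mathbb E[\eta\mid z]\le25\Delta^2/d+C/\sqrt d\le Cc.$$

Let $Y'$ be the label of $U'$, and put $V=\eta\Delta Y'$. When $Y'=1$, either $D=0$, or $S=0$ and $a=z_1$. The same lemma therefore gives

$$\mathbb E[V\mid z]\le20z_1\Delta^2/d+C\Delta/\sqrt d\le Cc(1+z_1).\tag{15}$$

Moreover, by (7),

$$s^2W_1\ge(1-2\eta)b-\Delta Y'+s\zeta_1.\tag{16}$$

Suppose first that $z_1\ge b+1$. By (16), $z_1-U_1=-\eta W_1\le2V+2\eta|\zeta_1|$. Markov's inequality yields

$$\Pr(U_1<b\mid z)\le\frac{Cc(1+z_1)}{z_1-b}\le Cc .$$

Suppose instead that $b\le z_1\le b+1$. In (8), $H=0$ when $Y'=0$, and $H\le2\eta\Delta z_1$ when $Y'=1$. Thus

$$\Pr(Y'=1\mid z,\eta,S)\le\pi e^{2\eta\Delta z_1}.$$

Split according to whether $\eta\Delta\le\sqrt c$, and use (15). This gives

$$\Pr(Y'=1\mid z)\le\pi e^{2\sqrt c\,(b+1)}+\Pr(V>\sqrt c\mid z)\le\pi+C\sqrt c .$$

Given $(z,\eta,S)$ and $Y'=0$, inequality (16) shows that $W_1>0$ with probability at least $\Phi((1-2\eta)b)\ge\Phi(b)-2\eta b$. In that event $U_1>b$.

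In both cases, therefore,

$$\Pr(U_1\ge b\mid z)\ge(1-\pi)\Phi(b)-C\sqrt c=\theta+\varepsilon-C\sqrt c .$$

By (10) and (11), the left side of (14) is at least $\theta+7\varepsilon/8-C\sqrt c$. This proves (14) for small $c$.

*Step 3: conclusion.* Suppose that $Q\setminus A$ is nonempty. By Step 1, $|x_\perp|$ attains its maximum over the closure of this set, at some $z^*\in Q$. Then $A$ contains $\{x_1\ge b,\ |x_\perp|>|z^*_\perp|\}$. By (14), $K(z^*,A)>\theta$, which contradicts part 1 of Lemma 2. □

For example, take hard pseudo-labels, $\pi=0.1$, $\varepsilon=0.005$ and $\Delta=c\sqrt d-1$ with $d$ large. The Bayes error is at most $\Phi(-\Delta/2)=e^{-\Omega(d)}$, and ICT raises it to at least 39%.

The damage is caused by interpolation. If $K$ is replaced by the identity, (3) becomes plain self-training and leaves every prediction unchanged.

On the positive side, gaps wider than the classes themselves are safe.

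**Proposition 3.** *Let $T=0$. Suppose that the two classes are supported on compact sets $C_0,C_1$ whose distance exceeds both diameters. If $F_0>\frac12$ on $C_1$ and $F_0<\frac12$ on $C_0$, then $\mathrm{err}_t=0$ for all $t$.*

**Proof.** Let $z\in C_1\cap\mathcal X$, and suppose that the nearer end $U$ lies in $C_0$. Then $|U'-z|\ge|U-z|>\operatorname{diam}C_1$, so $U'\in C_0$. This forces $|U-z|\le|U-U'|\le\operatorname{diam}C_0$, a contradiction.

Hence $K(z,C_1)\ge\mathbb E[\lambda\mid z]>\frac12$, and part 2 of Lemma 2 applies. Class 0 is symmetric. □

For large $d$, a standard Gaussian has almost all its mass in a ball of diameter about $2\sqrt d$. Theorem 4 and Proposition 3 therefore involve the same scale. Proposition 3 does not cover Gaussian tails, however, and we do not claim that $\sqrt d$ is the exact threshold for Gaussian classes.

### 4.5. On finite samples

The error bounds above are also limits of bounds for an algorithm that uses samples.

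Fix $F_0$, a finite labeled set, and a weight $w>0$. In each round, draw $n$ fresh independent triples $(U,U',\eta)$. The student minimizes the cross-entropy on the labeled set plus $w$ times the empirical version of (2). It ranges over $[0,1]$-valued functions that are constant on the cubes of a grid of side $\sigma_n$. Let $\hat F_t$ be the resulting teacher.

**Proposition 4.** *Let $0\le T<1$, $\sigma_n\to0$ and $n\sigma_n^d\to\infty$. With $A$ defined by the population iteration (3),*

$$\liminf_{t\to\infty}\ \liminf_{n\to\infty}\ \Pr\big(\mathbb 1\{\hat F_t(X)>\tfrac12\}\ne Y\big)\ge\Pr(X\in A,\ Y=0).$$

**Proof.** We show by induction on $t$ that $(F_t(z)-\hat F_t(z))_+\to0$ in probability, for every $z\in\mathcal X$ that is not a labeled input. This is trivial for $t=0$.

Assume it for $t$. The map $\psi$ is nondecreasing and left-continuous, and $K(z,\cdot)$ is absolutely continuous with respect to $P$. Bounded convergence gives

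$$\mathbb E\big(K(\psi\circ F_t)(z)-K(\psi\circ\hat F_t)(z)\big)_+\to0 .$$

For large $n$, the cube of $z$ contains no labeled input. The student's value there is then the average of the targets whose mixed points fall in the cube. Their number tends to infinity in probability, because $m$ is continuous and positive at $z$.

Condition on the past and on which points fall in the cube. These targets are then independent and lie in $[0,1]$. Their mean is a weighted average of $K(\psi\circ\hat F_t)$ over the cube. By Lemma 1, this mean differs from $K(\psi\circ\hat F_t)(z)$ by $o(1)$, uniformly in $\hat F_t$. Chebyshev's inequality completes the induction.

Consequently $\Pr(F_t(X)>\frac12\ge\hat F_t(X))\to0$ for each $t$. The inner limit is thus at least $\Pr(F_t(X)>\frac12,\ Y=0)$, and Fatou's lemma finishes the proof. □

For this student, more unlabeled data does not remove the failure. The order of limits matters, though. For $d\ge2$, our proofs carry labels inward from the far tails, and the sample size needed to observe this may be enormous. Proposition 1 has bounded support and needs no such tails.

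## 5. Related work

This work lies between the analysis of mixup and the analysis of self-training.

The closest result on mixup is that of Chidambaram et al. (2022). They derive the optimal unrestricted classifier for supervised mixup, which corresponds to one application of our kernel $K$. They also give datasets on which it misclassifies training points, building on the manifold intrusion described by Guo et al. (2019). We iterate this map on its own predictions and identify where it leads. Oh and Yun (2023) show that supervised mixup recovers the Bayes direction for linear classifiers on two symmetric Gaussians. Our theorems do not apply to linear students.

For consistency training with small perturbations, Ghosh and Thiery (2021) relate the solutions to harmonic functions. For self-training, Frei et al. (2022) prove that linear classifiers approach the Bayes error in certain mixture models, and Wei et al. (2021) give guarantees under an expansion assumption.

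On the negative side, Kumar et al. (2020) show that self-training can double the loss without any distribution shift. Takahashi (2022) finds that it can be suboptimal under label imbalance, and Cheng et al. (2026) study how pseudo-labels amplify imbalance. Our effect runs opposite to that amplification, since it is the minority label that spreads. We know of no earlier result that locates the long-run boundary of ICT.

Several tools come from elsewhere. Alternating averaging with thresholding is the idea behind the scheme of Merriman, Bence and Osher (1994). The sets in part 2 of Lemma 2 are continuous analogues of the cohesive sets of Morris (2000). Lemma 5 is a sliding argument in the style of Berestycki and Nirenberg (1991). The vanishing influence of finitely many labels in Proposition 4 parallels an observation of Nadler et al. (2009) on graph Laplacians.

## 6. Conclusion

High confidence and unlimited unlabeled data are not enough to make ICT perform low-density separation. With an unrestricted student and hard pseudo-labels, a boundary in a slab moves to the mode of a Gaussian cluster. In the noisy regimes of Theorem 3, it moves to a median hyperplane. On imbalanced Gaussian classes, ICT loses the Bayes classifier at separations up to order $\sqrt d$. A general guarantee must therefore use something more, such as a restricted student, early stopping, or gaps as wide as the classes. Two questions remain open: the exact separation threshold for Gaussian classes, and the best constant in place of $1/5$ in Theorem 1.

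## Appendix A. Additional lemmas

**Lemma 6.** *Let $\eta$ have density proportional to $(\eta\lambda)^{\alpha-1}e^{\ell(\eta)}$ on $(0,\frac12)$. Let $\Theta\ge2$ and $\eta_0\ge0$. Suppose that $\ell\ge-C_0$ on $(0,1/\Theta)$, and that $\ell(\eta)\le C_0-\Theta\eta/4$ for $\eta>\eta_0$. Then*

$$\mathbb E\eta\le\eta_0+C(C_0,\bar\alpha)\,\alpha/\Theta .$$

**Proof.** We have $2^{-\bar\alpha}\le\lambda^{\alpha-1}\le2$. So the normalizing integral is at least $2^{-\bar\alpha}e^{-C_0}\Theta^{-\alpha}/\alpha$. The unnormalized integral of $\eta$ over $\{\eta>\eta_0\}$ is at most $2e^{C_0}\Gamma(\alpha+1)(4/\Theta)^{\alpha+1}$. Dividing gives the bound. □

**Proof of Lemma 3.** Put $y=z-S$ and $v=s^{-2}-1=2\eta\lambda/s^2$. Since $\lambda^2\le s^2\le\lambda$, we have $2\eta\le v\le4\eta$. Also $v\le1$.

Given $(z,S,S')$, the variable $\eta$ has a density of the form in Lemma 6, with

$$\ell=\frac d2\ln(1+v)-\frac v2|y|^2-(1+v)\Big(\eta\,y\cdot D+\frac{\eta^2}2|D|^2\Big).$$

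Because $D\in E$, the last term is at most $va|D|+v^2|D|^2/4$ in absolute value.

For part 1, use $a\le|y|$ and $|D|\le2L$ to obtain

$$-v|y|^2-4L^2\le\ell\le\frac d2+5L^2-\frac v4|y|^2 .$$

Apply Lemma 6 with $\Theta=2+|y|^2$ and $\eta_0=0$. The bound follows because $1+|z|^2\le C(L)\,\Theta$.

For part 2, put $M=|y|^2-d+\rho\sqrt d$. The hypothesis on $z_\perp$ gives $M\ge a^2$. On $[0,1]$ we have $-v^2/2\le\ln(1+v)-v\le-v^2/4$. Together with $|D|^2\le d/4$, this gives

$$-dv^2-v(M+a|D|)\le\ell\le-\frac{dv^2}{16}+v\Big(\frac{\rho\sqrt d}2-\frac M2+a|D|\Big).$$

Take $\Theta=2(\sqrt d+M+a|D|)$. The lower bound gives $\ell\ge-6$ for $\eta<1/\Theta$. Since $\eta\le v/2$, the upper bound gives

$$\ell+\frac{\Theta\eta}4\le\Big[-\frac{dv^2}{32}+\Big(\frac\rho2+\frac14\Big)v\sqrt d\Big]+\Big[-\frac{dv^2}{32}+\frac v4\big(5a|D|-M\big)\Big].$$

The first bracket is at most $8(\rho/2+1/4)^2$. The second is nonpositive when $\eta\ge\eta_0:=4(5a|D|-a^2)_+/d$. Lemma 6 and the bound $\Theta\ge\sqrt d+a^2$ complete the proof. □
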